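# Limits on the use of within-subject correlation in additive regression from pooled data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In additive regression with repeated measures, modelling the error correlation can reduce the variance of the pooled-data estimator by an arbitrarily large factor. Existing methods for doing so must know which records belong to the same subject. We determine how much of the gain is possible without this knowledge. Consider $n$ subjects, a fixed number of visits, design densities bounded above and below, and normal errors with unit variance and known common correlation $1-\lambda$. If the components have Hölder smoothness $s>1$, and $n^{-2\alpha}\le\lambda\le1$ for some $\alpha<s$, the minimax squared error is of order $N^{-2s/(2s+1)}$, where
$$N=n+\lambda^{-1}\min\{n,\ \lambda^{-1/2}\log^{1/2}(e+n\lambda^{1/2})\}.$$
Working independence therefore has the best rate until $\lambda$ falls to order $n^{-2/3}(\log n)^{1/3}$. Below that level an estimator based on near ties among residuals converges faster, long before records can be matched. The lower bound holds for every correlation matrix with smallest eigenvalue at least $\lambda$. For two visits and $s<1$, no positive correlation, however close to one, improves the rate.

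*Some key words:* Additive model; Broken sample; Fisher information; Minimax rate; Repeated measure; Working independence.

## 1. INTRODUCTION

We study whether the correlation among repeated measurements can be exploited after the subject identifiers have been removed, as happens when a longitudinal file is anonymized. Each response keeps its own covariates. Only the grouping into subjects is lost.

For subjects $i=1,\dots,n$ and visits $j=1,\dots,J$, let $X_{ij}=(X_{i1j},\dots,X_{iDj})\in[0,1]^D$ and
$$Y_{ij}=m_0+\sum_{d=1}^D m_d(X_{idj})+\epsilon_{ij},\qquad (\epsilon_{i1},\dots,\epsilon_{iJ})^{\rm T}\sim {\rm Normal}(0,\Sigma).\tag{1}$$
Here $J\ge2$ and $D\ge1$ are fixed, the errors are independent of the covariates, and $\Sigma$ is a correlation matrix that may depend on $n$.

With identifiers, and with $\Sigma$ fixed, the problem is well understood. For $D=1$, Lin & Carroll (2000) found that the usual kernel estimating equations gain nothing from the correlation, and Wang (2003) gave a method that does; see also Lin & Carroll (2006) and Chen et al. (2008). Carroll et al. (2009) obtained the same gain for every component of (1) by smooth backfitting. For uniform covariates their variance is inversely proportional to $n\,{\rm trace}(\Sigma^{-1})$, compared with $nJ$ under working independence. When the visits have common correlation $1-\lambda$, the ratio is of order $1/\lambda$.

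In that literature, "pooled data" and "working independence" are two names for one method. They nevertheless describe different restrictions, one on the data and the other on the estimator. We know of no result that says whether the gain of Carroll et al. (2009), or any part of it, can be extracted from pooled data.

The closest work concerns the broken sample of DeGroot et al. (1971), in which the two coordinates of a bivariate sample are observed without their pairing. Bai & Hsing (2005) and Jiao et al. (2025) characterized when the dependence can be detected. Han & Niles-Weed (2024) and Liang & Han (2025) compared randomly permuted observations with independent ones. When responses are separated from their covariates, Durot & Mukherjee (2024) found minimax rates for monotone regression under vanishing noise, and Gong et al. (2026) showed that linear coefficients can be estimable although the permutation is not. Burman et al. (2026) considered permuted regression data with a dependent random effect. Our problem differs in that the regression function is always estimable at the ordinary rate, and the question is whether that rate can be beaten.

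For a common correlation $1-\lambda$ and smoothness $s>1$, we show that the answer is governed by the effective sample size
$$N=N(n,\lambda)=n+\lambda^{-1}\min\{n,\ \lambda^{-1/2}\log^{1/2}(e+n\lambda^{1/2})\}.\tag{2}$$
Its two terms balance at
$$\lambda_n=n^{-2/3}(\log n)^{1/3}.$$
The lower bound is proved for independent uniform covariates. An estimator matches it, including the logarithm, for all designs with two-visit densities bounded above and below, provided that $\lambda\ge n^{-2\alpha}$ for some $\alpha<s$. A second lower bound, for $J=2$, shows that the improvement is impossible when $s<1$.

## 2. ESTIMATOR

### 2.1. *Notation and definitions*

A record is a pair $(X_{ij},Y_{ij})$. The *pooled data* are the unordered collection of all $nJ$ records, written $(X_a,Y_a)$. The *visit-labelled data* consist of $J$ unordered collections, one for each visit. Our estimator uses only the pooled data, whereas our lower bounds allow visit labels.

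For a tuple $f=(f_1,\dots,f_D)$, write
$$f(x)=\sum_df_d(x_d),\qquad \|f\|_2^2=\sum_d\int_0^1f_d^2,\qquad \|f\|_\infty=\max_d\sup|f_d|.$$
Call $f$ centred if every $f_d$ integrates to zero. We identify $m=(m_1,\dots,m_D)$ by requiring it to be centred. Its components lie in a Hölder ball of order $s$ and radius $L$, and $|m_0|\le L$, so the regression function is bounded by $B=(D+1)L$.

Let $V_K$ be the space of tuples of piecewise polynomials of degree less than $s$ on $K$ equal bins. Let $\Pi$ be the orthogonal projection onto $V_K$, and let $(g_k)$ be the orthonormal basis of rescaled Legendre polynomials, each supported on one bin of one component. The centred normal density with variance $v$ is $\varphi_v$, and $\varphi=\varphi_1$.

### 2.2. *A score based on near ties*

Let $\psi$ be a smooth, odd, compactly supported function with $\psi'(0)=1$ and with vanishing moments of all orders up to $10s+50$. A window is an interval $W$ on the residual axis. Let $\chi_W$ be a fixed smooth, compactly supported probability density, rescaled to the middle third of $W$. For a bandwidth $h$, put
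$$\omega=\chi_W/\varphi,\qquad \Psi(u,v)=\omega\Big(\frac{u+v}2\Big)\,h\,\psi\Big(\frac{u-v}h\Big).$$
Given a current fit $(\tilde m_0,f)$ with residuals $e_a=Y_a-\tilde m_0-f(X_a)$, define
$$S(g)=\frac1n\sum_{a<b}\{g(X_a)-g(X_b)\}\Psi(e_a,e_b),\qquad \hat S=\sum_kS(g_k)g_k.\tag{3}$$
This does not depend on the order of the records. The tuple $\hat S$ is centred, because $S$ vanishes on constants. Kernel sums over residual differences also occur in minimum error entropy fitting (Erdogmus & Principe, 2002).

Pairs from the same subject give (3) a mean that is nearly linear in $m-f$. Pairs from different subjects may be far more numerous, but their mean is negligible, and they contribute a variance of order only $h^3/|W|$. This is the source of the power $\lambda^{-3/2}$ in (2). The linearization requires the current error to be smaller than $h$, so we decrease $h$ in stages. A new window at every step makes the steps depend on different subjects.

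### 2.3. *Implementation*

Suppose that all correlations are at least $1-\lambda$. If $N\le2n$, use ordinary least squares on a constant and the centred elements of $V_K$, with $K=\lceil n^{1/(2s+1)}\rceil$, and go to Step 3.

Otherwise put $\sigma=\lambda^{1/2}$ and
$$T=\log^{1/2}(e+n\sigma),\qquad h_0=n^{-1/10},\qquad h_*=A\max\{\sigma,(\sigma^2/n)^{1/3}\}.$$
The constant $A\ge1$ is chosen so that $1/2\le E\psi'(tZ)\le2$ for standard normal $Z$ and all $0\le t\le\sqrt2/A$. Two small constants $\eta,\gamma>0$ are fixed in Appendices A.4 and A.5.

Stage $l$ has bandwidth $h_l$, where $h_{l+1}=\max(h_*,n^{-\eta}h_l)$, and the last stage is the first with bandwidth $h_*$. Let $l_*$ be the number of stages, and let $Q=\lceil\log^2n\rceil$. Inside $[B+3,B+3+T]$ choose disjoint windows $W_{lq}$, one for each stage $l$ and each $q=1,\dots,Q$, of lengths $T/(2l_*q^2)$.

*Step 1.* Let $\Gamma(u)={\rm pr}(Y>0\mid |Y|\le1)$ for $Y\sim{\rm Normal}(u,1)$. Choose $(\tilde m_0,f)$ to minimize
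$$\sum_aI(|Y_a|\le1)\big[I(Y_a>0)-\Gamma\{\tilde m_0+f(X_a)\}\big]^2$$
over a minimal $n^{-1/3}$-net of the parameter class in the supremum norm.

*Step 2.* For each stage in turn, set $h=h_l$ and $K=\lceil(T/h^3)^{1/(2s+1)}\rceil$, and replace $f$ by $\Pi f$. Then, for $q=Q,Q-1,\dots,1$, compute (3) with window $W_{lq}$ and replace $f$ by $f+\gamma\hat S$.

*Step 3.* Truncate each fitted component to $[-L,L]$, and call the result $\hat m$.

## 3. ASYMPTOTIC PROPERTIES

### 3.1. *Main results*

Assumptions A1–A3, on the errors, the design and the components, are listed in Appendix A.1 and are in force throughout. The *uniform design* is the one in which all scalar covariates are independent and uniform on $[0,1]$. Constants never depend on $n$, $\lambda$ or $\Sigma$.

**THEOREM 1 (Information without identifiers).** *Suppose that the design is uniform and the smallest eigenvalue of $\Sigma$ is at least $\lambda>0$. For bounded centred $f$, the Fisher information about $\theta$ in the submodel $m+\theta f$, based on the visit-labelled data, is $F_n\|f\|_2^2$, where $F_n$ depends only on $n$ and $\Sigma$. For an absolute constant $C$,*
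$$nJ\le F_n\le CJN(n,\lambda).$$
*If $\lambda/\lambda_n\to\infty$, then $F_n/(nJ)\to1$.*

With identifiers, $F_n$ would be replaced by $n\,{\rm trace}(\Sigma^{-1})$. The value $nJ$ corresponds to working independence. Thus above the threshold $\lambda_n$ the entire gain in information is lost, even when that gain tends to infinity.

**THEOREM 2 (Lower bound).** *Under the conditions of Theorem 1, for every $s>0$, every estimator based on the visit-labelled data satisfies*
$$\sup_mE\int(\hat m_1-m_1)^2\ \ge\ cF_n^{-2s/(2s+1)}\ \ge\ c'N^{-2s/(2s+1)}.$$
*This holds even if $\Sigma$, $m_0$ and $m_2,\dots,m_D$ are known.*

The estimator of § 2 attains this order without knowing the design or the visit labels.

**THEOREM 3 (Upper bound).** *Let $s>1$, $0<\alpha<s$ and $n^{-2\alpha}\le\lambda\le1$. Suppose that all entries of $\Sigma$ are at least $1-\lambda$. For all sufficiently large $n$, uniformly over the designs and regression functions in Assumptions A2 and A3,*
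$$E\|\hat m-m\|_2^2\le CN^{-2s/(2s+1)}.$$

Let $R_n$ be the minimax value of $E\|\hat m-m\|_2^2$ over these designs and regression functions, for a given $\Sigma$. The results for $R_n$ hold with either form of the data.

**COROLLARY 1 (Minimax rate).** *Let $\Sigma$ have common correlation $1-\lambda$, with $s>1$, $0<\alpha<s$ and $n^{-2\alpha}\le\lambda\le1$. Then $R_n\asymp N^{-2s/(2s+1)}$ and $F_n\asymp N$.*

The smallest eigenvalue is now $\lambda$, so the corollary follows from Theorems 1–3.

*Remark 1.* The same conclusion holds for autoregressive errors of order one with coefficient $1-\lambda$. Their smallest eigenvalue is at least $\lambda/2$, their correlations are at least $\max(0,1-J\lambda)$, and multiplying $\lambda$ by a constant changes (2) by a bounded factor.

*Remark 2.* Theorem 2 allows the other components to be known. The oracle property of additive models therefore persists, at the level of rates, throughout the range of Corollary 1.

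*Remark 3.* The lower bounds use covariates that say nothing about identity. They do not apply to every individual design. For example, a continuous baseline covariate, which Assumption A2 excludes, would itself be an identifier.

*Remark 4.* The estimator is intended to establish the rate. It uses $s$, $\lambda$, the class constants and the marginal error law, and we make no claim about its performance in small samples.

### 3.2. *Rough components*

A stage with bandwidth $h$ leaves an error of about $h^{3s/(2s+1)}$, which is smaller than $h$ only when $s>1$. The next theorem shows that this restriction is not peculiar to our method.

**THEOREM 4 (No improvement below smoothness one).** *Let $J=2$ and $0<s<1$. Then $R_n\asymp n^{-2s/(2s+1)}$ as $n\to\infty$, uniformly over all error correlations in $[0,1)$.*

Here the Fisher information can exceed $n$ by any power of $n$, yet the rate does not change. We have not settled the case $s=1$, or the case $s<1$ with $J>2$.

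## 4. EXAMPLE

Take $s=2$, which corresponds to the smoothness assumed by Carroll et al. (2009), and common correlation $1-n^{-b}$. With identifiers, the information under the uniform design is of order $n^{1+b}$. Table 1 gives the orders without identifiers.

Table 1. *Effective sample size and minimax risk for $s=2$*

| Range of $b$ | $N$ | $R_n$ |
|---|---|---|
| $0\le b<2/3$ | $n$ | $n^{-4/5}$ |
| $2/3\le b<2$ | $n^{3b/2}(\log n)^{1/2}$ | $n^{-6b/5}(\log n)^{-2/5}$ |
| $2\le b<4$ | $n^{1+b}$ | $n^{-4(1+b)/5}$ |

In the first range working independence has the optimal rate. In the third, the loss of identifiers costs at most a constant factor in information. For a bivariate normal broken sample, matching almost all pairs becomes possible only at about $b=2$; see Jiao et al. (2025, § 2.5). The improvement in the second range therefore occurs where the pairing could not be reconstructed even if $m$ were known.

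## APPENDIX

### A.1. *Assumptions*

*Assumption A1.* The subjects are independent and identically distributed and follow (1). The errors are independent of the covariates, and $\Sigma$ is positive definite with unit diagonal.

*Assumption A2.* For $j\ne k$, the density of $(X_{ij},X_{ik})$ on $[0,1]^{2D}$ lies between $1/C_0$ and $C_0$, where $C_0\ge1$.

*Assumption A3.* We have $|m_0|\le L$, and $m$ is centred. With $r=\lceil s\rceil-1$, the derivatives of each $m_d$ of orders $0,\dots,r$ are bounded by $L$, and $|m_d^{(r)}(x)-m_d^{(r)}(y)|\le L|x-y|^{s-r}$.

Constants $c,C$ may depend on $s,\alpha,L,C_0,D,J$. An event has *overwhelming probability* if its complement has probability $O(n^{-p})$ for every $p$. All order symbols are uniform over the models under consideration.

### A.2. *Mutual information in a broken sample*

Let $Z_1,\dots,Z_n$ and $Z_1',\dots,Z_n'$ be independent random samples from two laws. For a square-integrable kernel $k$ with integral operator $\mathcal K$, put
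$$\mathcal L_k=\frac1{n!}\sum_\pi\prod_ik(Z_i,Z'_{\pi(i)}),$$
where the sum is over permutations. Integration around each cycle gives
$$E(\mathcal L_k\mathcal L_{k'})=\frac1{n!}\sum_\pi\ \prod_{\text{cycles }\mathcal C\text{ of }\pi}{\rm trace}\{(\mathcal K^*\mathcal K')^{|\mathcal C|}\}.\tag{A1}$$

Suppose that $k=k'$ is a joint density relative to the product of its marginals, with canonical correlations $1=\kappa_0\ge\kappa_1\ge\cdots$. Then $\mathcal L_k$ is the likelihood ratio of the broken sample against independence. Expression (A1) is the coefficient of $z^n$ in $\prod_{r\ge0}(1-z\kappa_r^2)^{-1}$ (Bai & Hsing, 2005; Jiao et al., 2025, Theorem 1). Hence
$$E\mathcal L_k^2\le\prod_{r\ge1}(1-\kappa_r^2)^{-1}.\tag{A2}$$

**LEMMA A1.** *Let $V_1,\dots,V_n$ be a random sample from a normal law truncated to $[-T,T]$, and let $\mathcal V$ be the unordered sample. Put $Z_t=(V_i+t^{1/2}\xi_i)_{i\le n}$, with independent standard normal $\xi_i$. The mutual information between $\mathcal V$ and $Z_t$ is at most $2\pi Tt^{-1/2}$.*

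Liang & Han (2025) also bound spectral gaps by partitioning the range of the means. Their corresponding bound covers arbitrary means and has an additional logarithmic factor, which we must avoid here.

*Proof.* A unimodal density $p$ on an interval of length $\ell$ satisfies ${\rm var}(g)\le\ell^2E(g'^2)$. To see this, bound the variance by the mean square of $g-g(x_0)$, where $x_0$ is the mode. Then apply Cauchy–Schwarz, and use $p(x)\le p(u)$ for $u$ between $x_0$ and $x$.

Let $V$ have such a density, and let $Z=V+t^{1/2}\xi$. Poincaré constants are subadditive under convolution, so $Z$ satisfies the same inequality with constant $\ell^2+t$. For bounded $g$ with $Eg(V)=0$, put $g_t(Z)=E\{g(V)\mid Z\}$. The heat equation and integration by parts give
$$\frac d{dt}Eg_t(Z)^2=-Eg_t'(Z)^2\le-\frac{Eg_t(Z)^2}{\ell^2+t}.$$
Thus
$$Eg_t(Z)^2\le\frac{\ell^2}{\ell^2+t}Eg(V)^2,$$
an inequality found in Klartag & Ordentlich (2024). It extends to square-integrable $g$ by continuity.

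Now divide $[-T,T]$ into $r$ intervals of length $\ell=2T/r$. The functions with conditional mean zero on every interval form a subspace of codimension $r$. For such a function, revealing the interval can only increase the mean square of its conditional expectation. The last inequality, applied on each interval, and the min–max principle give $\kappa_r^2\le\ell^2/(\ell^2+t)$. In particular the kernel is square integrable. By Jensen's inequality and (A2), the mutual information is at most
$$\sum_{r\ge1}\log\Big(1+\frac{4T^2}{tr^2}\Big)\le\int_0^\infty\log\Big(1+\frac{4T^2}{tx^2}\Big)dx=\frac{2\pi T}{t^{1/2}}.\qquad\square$$

### A.3. *Proofs of Theorems 1 and 2*

For a random vector with density $q$, write $F=\int|\nabla q|^2/q$. This functional is convex in $q$, so conditioning increases it on average. It is additive over independent blocks. When independent normal noise of variance $t$ is added to each coordinate, $F$ is nonincreasing in $t$ and equals twice the derivative of the entropy, by de Bruijn's identity.

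*Proof of Theorem 1.* List the records of each visit in an independent random order. Let $\mathcal E\in\mathbb R^{nJ}$ be the resulting error vector, and let $q$ be its density. Under the uniform design the listed covariates are independent of each other and of $\mathcal E$. The score for $\theta$ is $-\sum_af(X_a)\partial_a\log q(\mathcal E)$. Since $f$ is centred, its variance is $F_n\|f\|_2^2$ with $F_n=F(\mathcal E)$.

The identities $E\{\mathcal E_a\partial_a\log q(\mathcal E)\}=-1$ and $E\mathcal E_a^2=1$ give $F_n\ge nJ$. Conditioning on the orderings gives $F_n\le n\,{\rm trace}(\Sigma^{-1})\le nJ/\lambda$.

Fix $0<t\le\min(\lambda,1/2)$. Write $\epsilon_{ij}=U_{ij}+t^{1/2}\xi_{ij}$, where $U_i\sim{\rm Normal}(0,\Sigma-tI)$ and the $\xi_{ij}$ are independent standard normal variables. In this proof take $T^2=2\log(e+nt^{1/2})$, so that
$$p={\rm pr}(|U_{ij}|>T)\le2/(nt^{1/2}).$$
Condition on all the $U_{ij}$, and on the list positions of the records with $|U_{ij}|>T$. The visits become independent, and each such record contributes $1/t$ to $F$. The other $n'$ errors at a visit have the law of $Z_t$ given $\mathcal V$ in Lemma A1, with sample size $n'$.

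Let $\bar F(t)$ and $\bar h(t)$ be the information and entropy of $Z_t$ given $\mathcal V$, averaged over $\mathcal V$ for fixed $n'$. Let $F_*(t)$ and $h_*(t)$ be the unconditional information and entropy of one coordinate. The mutual information in Lemma A1 is $n'h_*(t)-\bar h(t)\ge0$. Keeping the law of the $V_i$ fixed, and varying the noise variance between $t/2$ and $t$, we obtain
$$\frac t4\bar F(t)\le\bar h(t)-\bar h(t/2)\le\frac{n't}4F_*(t/2)+2\pi T(t/2)^{-1/2}.$$
Therefore
$$\bar F(t)\le n'F_*(t/2)+36Tt^{-3/2}.\tag{A3}$$

To bound $F_*(t/2)$, let $U\sim{\rm Normal}(0,1-t)$, $Z=U+(t/2)^{1/2}\xi$ and $\mathcal A=\{|U|\le T\}$. The negative score of $Z$ given $\mathcal A$ is $E\{(t/2)^{-1/2}\xi\mid Z,\mathcal A\}$. Decompose
$$(t/2)^{-1/2}\xi=Z/(1-t/2)+R,$$
where $R$ has mean zero, is independent of $Z$, and has variance at most $2/t$. With $w={\rm pr}(\mathcal A\mid Z)$, Cauchy–Schwarz for the conditional covariance gives $\{E(RI_{\mathcal A}\mid Z)\}^2\le2w(1-w)/t$. Hence $E[I_{\mathcal A}\{E(R\mid Z,\mathcal A)\}^2]\le2p/t$, and
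$$(1-p)F_*(t/2)\le\{(1-t/2)^{-1/2}+(2p/t)^{1/2}\}^2.$$
Since $En'=n(1-p)$ and $np/t\le2t^{-3/2}$, this and (A3) yield
$$F_n/J\le\{n^{1/2}(1-t/2)^{-1/2}+2t^{-3/4}\}^2+38Tt^{-3/2}.\tag{A4}$$

Taking $t=\lambda/2$, and combining (A4) with $F_n\le nJ/\lambda$, proves $F_n\le CJN$. If $\lambda/\lambda_n\to\infty$, take $t=\min(\lambda,n^{-1/2})$. Then $t\to0$ and $Tt^{-3/2}=o(n)$, so the right side of (A4) is $n\{1+o(1)\}$. $\square$

*Proof of Theorem 2.* Let $g$ be smooth and supported in $(0,1)$, with $\int g=0$ and $\int g^2=1$. Put
$$m_1(x)=\sum_{k=1}^K\theta_kK^{1/2}g(Kx-k+1).$$
Assumption A3 holds when every $|\theta_k|\le cK^{-s-1/2}$. Give the $\theta_k$ independent squared-cosine priors on this interval. Each prior has information $CK^{2s+1}$.

By the van Trees inequality (Gill & Levit, 1995), the Bayes risk for each coefficient is at least the reciprocal of the sum of the sample and prior informations. The integrated risk is therefore at least $K/(F_n+CK^{2s+1})$. Take $K=\lceil F_n^{1/(2s+1)}\rceil$. $\square$

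### A.4. *One step of the algorithm*

Assume the conditions of Theorem 3 and $N>2n$. For large $n$ this implies $\sigma\le n^{-1/4}$ and $h_*<h_0$. Put $M=n\varphi(B+3+T)$. The definitions give
$$M\ge c\min(n,\sigma^{-1}),\qquad\sigma^2/M\le Ch_*^3,\qquad T/h_*^3\asymp N.\tag{A5}$$

Let $\beta=3/(2s+1)$, so that $1/s<\beta<1$. For $h_*\le h\le h_0$ and $K$ as in Step 2, we have $K^{-s}/h\le h^{\beta s-1}$ and $Kh\le2Th^{1-\beta}$. Also $K/M\le CT\sigma^{1-\beta}$ if $\sigma\ge1/n$, and $K/M\le Cn^{-2(s-\alpha)/(2s+1)}$ otherwise. We can therefore fix $0<\eta\le1/200$, depending only on $s$ and $\alpha$, such that for large $n$ and all these $h$,
$$K^{-s}/h+(Kh)^{1/2}+(K/M)^{1/2}\le n^{-5\eta}.\tag{A6}$$
The number of stages is then bounded, and every window has length between $c\log^{-4}n$ and $T$.

Write $\Delta_{jk}g=g(X_{1j})-g(X_{1k})$ and $c_{jk}=E\psi'\{(\epsilon_{1j}-\epsilon_{1k})/h\}$. By the choice of $A$, $1/2\le c_{jk}\le2$. Define a self-adjoint operator $H$ on tuples by
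$$\langle Hf,g\rangle=\sum_{j<k}c_{jk}E(\Delta_{jk}f\,\Delta_{jk}g).$$

**LEMMA A2.** *Let the number of subjects be Poisson with mean $n$. Consider a step with bandwidth $h$ and window length $\ell$. Suppose that $(\tilde m_0,f)$ is nonrandom and that, with $\delta=m-f$,*
$$|m_0-\tilde m_0|\le h_0,\qquad\|\delta\|_\infty\le hn^{-\eta}.\tag{A7}$$
*Then $\hat S=\Pi H\delta+r+\zeta$, where $\|r\|_2\le o(1)\|\delta\|_2$, $\|r\|_\infty\le o(1)\|\delta\|_\infty$ and*
$$E\|\zeta\|_2^2\le CK\ell^{-1}(h^3+\|\delta\|_2^2/M).$$
*Moreover, $\|\zeta\|_\infty\le hn^{-4\eta}$ with overwhelming probability.*

*Proof.* We use the bounds $\sum_kg_k(x)^2\le CK$, $\int|g_k|\le K^{-1/2}$ and $\|\sum_kz_kg_k\|_\infty\le CK^{1/2}\max_k|z_k|$.

*Pairs from one subject.* The mean and the difference of $\epsilon_{1j}$ and $\epsilon_{1k}$ are independent. Given the covariates, $E\Psi(e_{1j},e_{1k})$ therefore factorizes. The first factor is
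$$\int\chi_W(u)\frac{\varphi_v(u-\mu)}{\varphi(u)}du,\qquad|\mu|\le Ch_0,\quad1-\lambda/2\le v\le1.$$
It equals $1+o(1)$, because $|u|\le C\log^{1/2}n$ on $W$. Since $\psi$ is odd, the second factor is
$$c_{jk}\Delta_{jk}\delta+O\{(\Delta_{jk}\delta)^2/h\}=\{1+o(1)\}c_{jk}\Delta_{jk}\delta.$$
These pairs thus contribute $\Pi H\delta+r$ to $E\hat S$, where
$$|\langle r,g\rangle|\le o(1)\sum_{j<k}E|\Delta_{jk}g\,\Delta_{jk}\delta|\qquad(g\in V_K).$$
Both bounds on $r$ follow from Assumption A2.

The conditional second moment of the factor $\omega$ is at most $Cn/(\ell M)$, and $|h\psi(t/h)|\le C|t|$. The variances of the coefficients of this Poisson sum therefore add up to at most
$$CK(\sigma^2+\|\delta\|_2^2)/(\ell M),$$
which has the required size by (A5). For one coefficient, the variance is at most $Ch^2/(\ell M)$ and each subject contributes at most $CK^{1/2}h/(\ell M)$. By Bernstein's inequality, the centred sum has supremum norm at most $h\{(K/M)^{1/2}+K/M\}\log^Cn$ with overwhelming probability. This is $o(hn^{-4\eta})$ by (A6).

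*Pairs from different subjects.* Let $Z_i$ be the data of subject $i$. For a basis function $g$, these pairs contribute $n^{-1}\sum_{i<i'}G(Z_i,Z_{i'})$, with the symmetric kernel
$$G(Z_i,Z_{i'})=\sum_{j,k}\{g(X_{ij})-g(X_{i'k})\}\Psi(e_{ij},e_{i'k}).$$
Given its covariates, a residual $e$ has law ${\rm Normal}(\mu,1)$ with $|\mu|\le Ch_0$. For every fixed $u$,
$$E\Psi(u,e)=h^2\int\psi(t)\,\omega(u-ht/2)\,\varphi(u-ht-\mu)\,dt.$$
Each derivative of $\omega$ of fixed order is $O(n)$. Taylor's theorem, the vanishing moments of $\psi$ and $h\le n^{-1/10}$ show that this expectation is $O(n^{-s-4})$. Since $K\le n$, the constant and linear terms of the Hoeffding decomposition contribute $O(n^{-s-2})$ to $\|\zeta\|_\infty$ in every $L_p$ norm. This is negligible in both assertions, because $h\ge n^{-s}$ and $Kh^3/\ell\ge K^{-2s}\ge n^{-2s}$.

On the support of $\Psi(u,v)$, the conditional residual densities at $u$ and at $v$ are at most $C\varphi\{(u+v)/2\}$. Consequently
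$$\sup|G|\le\frac{CnK^{1/2}h}{\ell M},\qquad\sup_zEG(z,Z_1)^2\le\frac{CnKh^3}{\ell^2M},\qquad EG^2\le\frac{Ch^3}\ell.$$
The degenerate part $\tilde G$ obeys the same bounds. By the third, it contributes at most $CKh^3/\ell$ to $E\|\zeta\|_2^2$.

For a bounded degenerate symmetric kernel, $\nu$ independent observations and $p\ge2$, the moment inequality of Giné et al. (2000, § 3) implies
$$\Big\|\sum_{i<i'\le\nu}\tilde G(Z_i,Z_{i'})\Big\|_{L_p}\le C_p\Big[\sup|\tilde G|+\big\{\nu\sup_zE\tilde G(z,Z_1)^2\big\}^{1/2}+\nu(E\tilde G^2)^{1/2}\Big].$$
Apply this conditionally on the Poisson sample size. After multiplication by $K^{1/2}$, the degenerate part of each coefficient has $L_p$ norm at most
$$C_ph\{K/M+K(h/M)^{1/2}+(Kh)^{1/2}\}\log^Cn\le C_phn^{-5\eta}\log^Cn.$$
Markov's inequality with large $p$, and a union bound over the $O(K)$ coefficients, finish the proof. $\square$

### A.5. *Proof of Theorem 3*

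*The case $N\le2n$.* Use an orthonormal basis of the fitted space. Its squared Euclidean norm at any point is $O(K)$. By Assumption A2 and the matrix Chernoff inequality (Tropp, 2012), the Gram matrix of the first-visit records has smallest eigenvalue at least $cn$, except with probability $CK\exp(-cn/K)$. The pooled Gram matrix is at least as large. Since $\Sigma\le JI$, on this event least squares has conditional variance $O(K/n)$ and squared bias $O(K^{-2s})$. After truncation its risk is $O(n^{-2s/(2s+1)})$. This argument applies to every $s>0$ and every $\Sigma$.

Now let $N>2n$. We first analyse an *ideal* algorithm, in which Step 1 and each update use their own independent Poisson sample of mean size $n$.

*The starting value.* The net has logarithmic cardinality $O(n^{1/3})$. By Bernstein's inequality over subjects, the criterion divided by $n$ is within $Cn^{-1/3}$ of its mean throughout the net, with overwhelming probability. The derivative $\Gamma'$ is continuous and positive. Hence the excess of the mean criterion over its minimum is of the same order as $|\tilde m_0-m_0|^2+\|f-m\|_2^2$, and this quantity is $O(n^{-1/3})$ at the minimizer.

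The components are uniformly Lipschitz, so $\|f-m\|_\infty\le Cn^{-1/9}\le h_0n^{-2\eta}$. Also $|\tilde m_0-m_0|\le h_0$.

*Contraction.* By Assumption A2, $c\|v\|_2^2\le\langle Hv,v\rangle\le C\|v\|_2^2$ for centred $v$, and $\Pi Hv$ is centred. Expanding the definition of $H$ gives
$$(Hv)_d=w_dv_d+(H_1v)_d,\qquad c\le w_d\le C,\qquad\|H_1v\|_\infty\le C\|v\|_2.$$
Here $w_d$ is a weighted sum of marginal densities, and $H_1$ is an integral operator whose kernels are linear combinations of bounded bivariate densities.

Let $|v|_K$ be the maximum, over components and bins, of $(K\int_{\rm bin}v_d^2)^{1/2}$. The projection $\Pi$ does not increase this norm. For a sufficiently small constant $\gamma$, there are $c_1,C_1>0$ such that, for centred $v\in V_K$,
$$\|(I-\gamma\Pi H)v\|_2\le(1-\gamma c_1)\|v\|_2,\qquad|(I-\gamma\Pi H)v|_K\le(1-\gamma c_1)|v|_K+\gamma C_1\|v\|_2.$$
Thus $I-\gamma\Pi H$ contracts the norm $\|v\|_*=|v|_K+(2C_1/c_1)\|v\|_2$ by the factor $1-\gamma c_1/2$. On $V_K$ this norm is equivalent to $\|\cdot\|_\infty$, uniformly in $K$.

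Put $v=\Pi m-f$, and let $v^+$ be its value after an update. We have $\|m-\Pi m\|_\infty\le CK^{-s}$. While (A7) holds, Lemma A2 applies conditionally on the past and gives, for a constant $\vartheta<1$,
$$\|v^+\|_*\le\vartheta\|v\|_*+C(K^{-s}+\|\zeta\|_\infty),\qquad\|v^+\|_2\le\vartheta\|v\|_2+C(K^{-s}+\|\zeta\|_2).\tag{A8}$$

Suppose that a stage begins with $\|m-f\|_\infty\le hn^{-2\eta}$. By induction, using (A6) and the first inequality in (A8), the error after $k$ updates is at most $Ch(\vartheta^kn^{-2\eta}+n^{-4\eta})$ with overwhelming probability. So (A7) is maintained. The stage ends with error at most $hn^{-3\eta}$, which implies the starting condition for the next stage. Hence (A7) holds throughout, with overwhelming probability.

In the last stage, let $z_q^2$ be the expectation of $\|v\|_2^2$ when $q$ updates remain, restricted to the event that (A7) holds for the current and all earlier fits. The next window has length $\ell\ge cT/q^2$. Also $Kh^3/T\le CK^{-2s}$ and $K/(\ell M)=o(1)$. The second inequality in (A8), Lemma A2 and Minkowski's inequality give
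$$z_{q-1}\le\vartheta_1z_q+CqK^{-s}$$
for a constant $\vartheta_1<1$. Since $z_Q\le C$, $Q\ge\log^2n$ and $\sum_qq\vartheta_1^{q-1}<\infty$, we obtain $z_0\le CK^{-s}$. By (A5), the truncated ideal estimator has risk $O(N^{-2s/(2s+1)})$.

*Return to the observed sample.* Call $\epsilon_{i1}$ the location of subject $i$, and assign Step 1 the window $[-B-2,B+2]$. Define a *restricted* algorithm, used only in this proof, in which each step sees only the subjects located in its window.

With overwhelming probability, all subjects satisfy $\max_j|\epsilon_{ij}-\epsilon_{i1}|\le\sigma\log n$. On this event, subjects located outside the first window do not affect Step 1. If (A7) holds, subjects located outside $W$ do not affect the update with window $W$ either. Indeed, a nonzero term of (3) requires both residuals to lie within $Ch$ of the middle third of $W$, and $h_0+\sigma\log n=o(|W|)$.

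Suppose first that the sample size is Poisson. The groups of subjects in different windows are independent. Complete each group with an independent Poisson sample of subjects located outside its window. The completed samples are independent, and they define an ideal algorithm. By the preceding paragraph and induction over steps, it agrees with the restricted algorithm with overwhelming probability. The risk bound, and the validity of (A7) with overwhelming probability, therefore hold for the restricted algorithm.

That algorithm depends only on subjects with location at least $-B-2$, an event of fixed probability $p<1$. The law of these subjects under fixed sample size has bounded density relative to their law under Poisson sampling. At a count $k\le n$, this density equals
$$\frac{{\rm pr}[{\rm Poisson}\{n(1-p)\}=n-k]}{{\rm pr}\{{\rm Poisson}(n)=n\}}\le C,$$
by Stirling's formula. Both conclusions thus hold for the restricted algorithm with exactly $n$ subjects. A second induction over steps shows that it agrees with the algorithm of § 2.3 with overwhelming probability. Truncation bounds the loss on the exceptional event. $\square$

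### A.6. *Proof of Theorem 4*

The upper bound was proved at the start of Appendix A.5. For the lower bound, use the uniform design and set $m_0,m_2,\dots,m_D$ to zero, so that we may take $D=1$. Write the correlation as $1-\lambda$. Theorem 2 covers $\lambda\ge n^{-1/2}$, so assume that $\lambda<n^{-1/2}$.

Write $\epsilon_{ij}=U_i+\lambda^{1/2}\xi_{ij}$ with $U_i\sim{\rm Normal}(0,1-\lambda)$. In this proof take $T=\log n$, and condition all $|U_i|$ and $|\xi_{ij}|$ to be at most $T$. This changes the law of the data by $o(1)$ in total variation.

*A random perturbation.* Fix $\tau\in(s,1)$, put $k=n^{1/(3\tau)}$, and let $\mathcal W$ be two-sided Brownian motion. Define
$$G(t)=\int_{-\infty}^t(t-u)^{\tau-1/2}e^{-k(t-u)}d\mathcal W(u),\qquad\delta(x)=G(x-\tfrac12)-G(\tfrac12-x).$$
Then $\int_0^1\delta=0$. The spectral density of $G$ at frequency $u$ is proportional to $(k^2+u^2)^{-\tau-1/2}$. Hence ${\rm var}\,G(t)=Cn^{-2/3}$ and $E\{G(t)-G(t')\}^2\le C\min(|t-t'|,1/k)^{2\tau}$.

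By Gaussian chaining, with probability tending to one, $\|\delta\|_\infty\le n^{-1/3}\log n$ and $\delta$ lies in the Hölder ball of order $s$ and radius $L/2$. Our prior is the law of $\delta$ conditioned on this symmetric event. Let $\bar P_f$ be the law of the randomly ordered visit-labelled data when $m_1=f+\delta$, averaged over the prior. Let $\nu(dx,dy)=\varphi(y)\,dx\,dy$. We claim that
$${\rm KL}(\bar P_0,\nu^{2n})\le Cn^{1/3}\log^4n.\tag{A9}$$

*The second moment.* Let $\bar\varphi$ be $\varphi_\lambda$ restricted to $[-\lambda^{1/2}T,\lambda^{1/2}T]$. Up to a normalizing constant whose $n$th power tends to one, the density of one subject relative to $\nu^2$ is
$$k_\delta(z_1,z_2)=\int_{-T}^T\varphi_{1-\lambda}(u)\prod_{j=1}^2\frac{\bar\varphi\{y_j-\delta(x_j)-u\}}{\varphi(y_j)}\,du,\qquad z_j=(x_j,y_j).$$
Its operator $\mathcal K_\delta$ on $L_2(\nu)$ is positive semidefinite and of trace class.

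Before truncation, one record $Z$ has density $R=\exp\{\delta(X)\epsilon+\delta(X)^2/2\}$ relative to $\nu$. Cauchy–Schwarz gives
$$\langle g,\mathcal K_\delta g\rangle\le E\big[I(|U|\le T)\,E\{g(Z)^2/R\mid U\}\,E(R\mid U)\big].$$
Since $\int\delta=0$, Hoeffding's lemma gives $E(R\mid U)\le\exp\{(1+U^2/2)\|\delta\|_\infty^2\}$. Also $E\{g(Z)^2/R\}=\int g^2d\nu$. It follows that $\|\mathcal K_\delta\|\le\exp(Cn^{-2/3}\log^4n)$.

Let $\delta'$ be an independent draw from the prior, and put $t_1={\rm trace}(\mathcal K_\delta\mathcal K_{\delta'})$. The product has nonnegative eigenvalues, so the trace of its $r$th power is at most $t_1\exp(Crn^{-2/3}\log^4n)$. The average over permutations of $t_1$ raised to the number of cycles is $\prod_{i=1}^n(t_1+i-1)/i\le(en)^{t_1}$. By (A1),
$$E_{\nu^{2n}}(\mathcal L_{k_\delta}\mathcal L_{k_{\delta'}})\le\exp(Cn^{1/3}\log^4n)\,(en)^{t_1}.\tag{A10}$$

Put $\Delta=\delta-\delta'$ and define the probability density
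$$\Lambda(w)=\int_0^1\varphi_{2\lambda}\{w+\Delta(x)\}dx.$$
On the support of the integrand defining $k_\delta$, we have $\varphi(y_j)\asymp\varphi_{1-\lambda}(u)$. Therefore
$$t_1\le C\int_{-T}^T\int\Lambda(u-u')^2du'du\le CT\int\Lambda^2.$$
For large $n$, $\Lambda(w)\le1$ when $|w|>1$. With $\theta=C\log^2n$, Jensen's inequality gives
$$(en)^{t_1}\le\exp\Big(\theta\int\Lambda^2\Big)\le\int\Lambda e^{\theta\Lambda}\le e^\theta+\int_{-1}^1e^{2\theta\Lambda(w)}dw.\tag{A11}$$

In bounding the expectation of the right side, we remove the conditioning on $\delta$ and $\delta'$ at the cost of a factor at most four. Write $\Lambda=\Lambda_++\Lambda_-$ for the contributions from $x>1/2$ and $x<1/2$. We use the local nondeterminism method of Berman (1973).

For $0=u_0<u_1<\dots<u_p\le1/2$, put $r_i=u_i-u_{i-1}$. Given the driving Brownian motions up to time $u_{i-1}$, the variance of $\Delta(1/2+u_i)$ is
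$$2\int_0^{r_i}u^{2\tau-1}e^{-2ku}du\ge c\min(r_i,1/k)^{2\tau}.$$
The joint density of these $p$ values is therefore at most $\prod_iC(r_i^{-\tau}+n^{1/3})$. For any $z>0$, using $\sum r_i\le1$,
$$\frac{E\Lambda_+(w)^p}{p!}\le e^z\Big\{C\int_0^\infty(r^{-\tau}+n^{1/3})e^{-zr}dr\Big\}^p\le e^z\{C(z^{\tau-1}+n^{1/3}/z)\}^p.$$
Take $z=n^{1/3}\log^3n$. The last expression in braces is $O(\log^{-3}n)$, so summing over $p$ gives $Ee^{4\theta\Lambda_+(w)}\le2e^z$ for large $n$. The same holds for $\Lambda_-$, and Cauchy–Schwarz gives $Ee^{2\theta\Lambda(w)}\le2e^z$.

Together with (A10) and (A11), this bounds the second moment of $d\bar P_0/d\nu^{2n}$ by $\exp(Cn^{1/3}\log^4n)$. Claim (A9) follows from Jensen's inequality.

*Conclusion.* Let $K=\lceil n^{1/(2s+1)}\rceil$. Apply the Varshamov–Gilbert lemma to the bumps in the proof of Theorem 2 (Tsybakov, 2009, Ch. 2). For a small constant $b>0$, it gives at least $2^{K/8}$ centred functions $f$ in the Hölder ball of radius $L/2$, with $\|f\|_2\le bK^{-s}$ and pairwise distances at least $bK^{-s}/\sqrt8$.

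The map $(x,y)\mapsto(x,y+f(x))$ carries $\bar P_0$ to $\bar P_f$. It carries $\nu$ to the law with density $\exp\{f(x)y-f(x)^2/2\}$ relative to $\nu$. Since $\delta$ and the errors have mean zero,
$${\rm KL}(\bar P_f,\nu^{2n})={\rm KL}(\bar P_0,\nu^{2n})+n\|f\|_2^2\le o(K)+b^2K.$$
The last step uses (A9) and $s<1$. For small $b$, Fano's inequality shows that every rule for identifying $f$ has average error probability at least $1/2$. Removing the truncation of the errors changes this by $o(1)$.

Finally, $\|\delta\|_\infty=o(K^{-s})$, again because $s<1$. An estimate of $m_1=f+\delta$ with $L_2$ error below $bK^{-s}/8$ would therefore identify $f$ for large $n$. Hence $R_n\ge cK^{-2s}$. $\square$
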